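# Formation Flight of Constant-Speed Drones Without Compass, Clock or Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drone that cannot change its speed can wait for a teammate only by lengthening its route. Oscillatory guidance exploits this fact, but relies on given paths, absolute positioning, clocks and messages. This paper shows that a formation can be reached without any of them. We consider planar unicycles with a common constant speed and any positive bound on the turn rate, steered by smooth memoryless functions of sensed relative poses. For every pattern and every connected undirected sensing graph, we construct a law under which straight flight in that pattern is stable and attracts almost every initial condition, with error $O(t^{-1/2})$. Each drone watches a single neighbor. For directed graphs, we prove that stability with convergence from almost all *nearby* initial conditions is achievable if and only if the graph has a globally reachable node and every drone sees another. For three or more drones, "almost" cannot be removed when the pattern is not a single file, and exponential convergence can occur only on a null set. Collisions and disturbances are not modeled.

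## I. Introduction

Fixed-wing drones fly efficiently in a narrow range of airspeeds, so it is desirable to coordinate them by steering alone. Straight flight is a difficult case. A drone that has fallen behind cannot catch up, and small heading changes have no first-order effect on its progress.

The classical laws for constant-speed vehicles [2], [3] produce parallel or circular motion, but they do not assign an arbitrary pattern to a team in straight flight. On closed paths, spacing can be regulated by changing the size of the orbit [4], [5]. Simultaneous arrival at given points can be arranged by exchanging arrival times [6]. For straight paths, Xu, Bautista, Hinojosa and García de Marina [1] let the drones that are ahead weave, with amplitudes set by a non-negative consensus protocol. Weaving had earlier been used to track slow targets [7]. In [1], every drone knows its position relative to a given path, generates a sinusoid, averages its progress and transmits the result.

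With speed control, much less information suffices. Roza, Maggiore and Scardovi [8] bring unicycles to rest in a prescribed pattern by smooth memoryless feedback of relative poses. Their law works on any connected undirected graph, from almost all initial conditions in a given compact set. It is natural to ask whether giving up the throttle forces the additional equipment of [1].

In this paper we show that it does not. Two drones that see each other form an oscillator whose amplitude fades like $t^{-1/2}$. Every other drone follows one neighbor. It amplifies that neighbor's oscillation when it is too far ahead, and attenuates it when it is too far behind. The distance lost by weaving is proportional to the integral of the squared amplitude, which diverges. The oscillation therefore disappears, yet corrects spacing errors of any size. This gives almost global convergence on every connected undirected graph (Theorem 1).

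A directed cycle can also oscillate, by carrying a traveling wave. This leads to an exact characterization of the sensing graphs on which the local problem is solvable (Theorem 2). We then show that exceptional initial conditions and slow convergence are inherent in smooth memoryless steering (Theorem 3).

Several ingredients have precedents. Using motion to recover controllability is the idea of Coron's return method [9]. Amplification of oscillations along a chain of vehicles is familiar from string stability [10]. Oscillating pairs of constant-speed particles appear in [11], and Popovici [12] shows that slowly fading oscillations can make a self-propelled swarm lose an unbounded distance. Our volume argument is in the spirit of [13]. We are not aware of an earlier smooth memoryless law that reaches arbitrary planar patterns at constant speed from the relative pose of one neighbor.

Section II states the problem. Section III constructs the laws and proves Theorems 1 and 2. Section IV proves the impossibility results.

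## II. Preliminaries and problem formulation

### A. Notation

We identify the plane with $\mathbb C$. Drone $k$ has position $p_k$ and heading $\theta_k$. Its *relative pose* with respect to drone $j$ is
$$r_{kj}=e^{-i\theta_j}(p_k-p_j),\qquad \varphi_{kj}=\theta_k-\theta_j .$$
Since $r_{kj}=-e^{i\varphi_{kj}}r_{jk}$, either drone can compute it from measurements in its own body frame. "Almost every" and "null" refer to Lebesgue measure. The constant $C$ may change from line to line. Derivatives of norms are upper right derivatives.

### B. Graph theory

The fixed sensing graph $\mathcal G$ has nodes $1,\dots,N$, where $N\ge2$, and an edge $k\to j$ when $k$ sees $j\neq k$. A node is *globally reachable* if every other node has a directed path to it. If there is no such node, there are two disjoint nonempty sets of nodes with no outgoing edges, namely two terminal strongly connected components.

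**Assumption 1.** Drones 1 and 2 see each other, and drone 1 is globally reachable.

Every connected undirected graph satisfies this after relabeling.

### C. Facts from dynamical systems

We use three standard results.

* **(F1)** If an equilibrium of a locally Lipschitz vector field is asymptotically stable, then the values of the field on any neighborhood of it cover a neighborhood of zero [14].
* **(F2)** Suppose that an equilibrium of a smooth field has no eigenvalue with positive real part. It has a local center manifold of any prescribed finite smoothness, which contains all nearby equilibria. If the equilibrium is stable on that manifold, then it is stable, and every nearby solution approaches a solution on the manifold exponentially [15].
* **(F3)** Consider a smooth family of equilibria whose eigenvalues lie either on the imaginary axis or uniformly to its left. Their local strong stable manifolds form a $C^1$ family. A solution that converges exponentially to one of these equilibria eventually lies in its strong stable manifold [16].

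### D. Problem formulation

The drones obey
$$\dot p_k=ve^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad |\omega_k|\le\bar\omega, \tag{1}$$
with constants $v,\bar\omega>0$. A *steering law* gives each $\omega_k$ as a $C^\infty$ function of the relative poses of the drones that $k$ sees. Different drones may use different functions. There is no internal state and no dependence on time.

A steering law induces a vector field on the space of *shapes* $\sigma=(r_{k1},\varphi_{k1})_{k\ge2}$, which has dimension $3N-3$. A *pattern* is a list of distinct points $d_1,\dots,d_N\in\mathbb C$, where the real axis is the direction of flight. It defines the shape $\sigma^*=(d_k-d_1,0)_{k\ge2}$. The error $E$ is the distance from $\sigma$ to $\sigma^*$.

Writing $r_{kj}=x+iy$, we have
$$\dot x=v(\cos\varphi_{kj}-1)+\omega_jy,\qquad \dot y=v\sin\varphi_{kj}-\omega_jx. \tag{2}$$
Hence $\sigma^*$ is an equilibrium exactly when all turn rates vanish there.

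**Problem 1** (*Formation flight from relative poses*). Find a steering law for which $\sigma^*$ is a Lyapunov stable equilibrium and $E(t)\to0$ for almost every initial shape in a neighborhood of $\sigma^*$. The solution is *almost global* if this neighborhood is the whole shape space.

**Remark 1.** Choose a length $\ell$ as the unit of distance and $\ell/v$ as the unit of time. In these units, the laws below are bounded independently of $\ell$, so their physical turn rates are at most $Cv/\ell$. Taking $\ell$ large enforces the bound $\bar\omega$ and makes the pattern as small as we wish. From now on $v=1$ and $|d_k-d_j|\le1/10$.

## III. Main results

### A. Design of a fading oscillation

We say that a drone *weaves* on $[t_0,\infty)$ with constant $K$ if its heading is $\operatorname{Re}q$ for a complex $C^1$ function $q$ satisfying
$$|q|\le Kt^{-1/2},\qquad |\dot q-iq|\le K/t. \tag{3}$$
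The weave is *sustained* if also $t|q|^2\to16$. Headings here are measured from a fixed direction, which the drones need not know.

We first make drones 1 and 2 weave. Let $a+ib=d_2-d_1$ and
$$m(r)=\frac{\operatorname{Re}r-a}{4\sqrt{1+|r|^2}} .$$
Then $|m|<1/2$ and $Dm$ is bounded. When $\varphi_{21}\ne\pi$, define $\delta\in(-\pi/2,\pi/2)$, an angle $\psi$ and $r=\xi+i\zeta$ by
$$\theta_1=\psi-(1-m)\delta,\qquad \theta_2=\psi+(1+m)\delta,\qquad p_2-p_1=e^{i\psi}r, \tag{4}$$
where $m=m(r)$. Thus the drone that is ahead of its place takes the larger share of the heading difference.

These variables are well defined. Indeed, (4) gives $\varphi_{21}=2\delta$ and $r_{21}=e^{i(1-m(r))\delta}r$. The map $r\mapsto r_{21}$ preserves each circle about the origin. Its Jacobian determinant is the derivative of the new polar angle with respect to the old one. This is at least $1-\pi/8$, because the angular derivative of $m$ is at most $1/4$ in modulus. The map is therefore a diffeomorphism, and $(r,\delta)$ is a smooth function of the relative pose.

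We want $\psi$ to be constant. In that case $\dot r=2ie^{im\delta}\sin\delta$, and we prescribe the dynamics
$$\begin{aligned}
\dot\xi&=-2\sin\delta\,\sin m\delta,\qquad \dot\zeta=2\sin\delta\,\cos m\delta,\\
\dot\delta&=u:=-\tfrac12\cos(m\delta)\tanh(\zeta-b)-\tfrac1{12}\delta^3-\delta^5 .
\end{aligned}\tag{5}$$
Let $m_1=Dm(r)[2ie^{im\delta}\sin\delta]$. Let $\chi(\delta)\in[0,1]$ be smooth, equal to $1$ for $|\delta|\le1$ and to $0$ for $|\delta|\ge3/2$. The law of the pair is
$$\begin{aligned}
\omega_1&=\chi\,[\delta m_1-(1-m)u]+(1-\chi)\sin\varphi_{21},\\
\omega_2&=\chi\,[\delta m_1+(1+m)u]-(1-\chi)\sin\varphi_{21}.
\end{aligned}\tag{6}$$
It is bounded and extends smoothly to $\varphi_{21}=\pi$. While $|\delta|\le1$, a solution of (5) with constant $\psi$ gives, through (4), a flight with turn rates (6). By uniqueness, this is the closed-loop flight. The conserved angle $\psi$ takes the place of a compass.

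**Lemma 1.** *Under (6), the following hold, with axes rotated so that the final value of $\psi$ is zero.*

*(a) Exclude the initial conditions with $\varphi_{21}=\pi$, and those with both $\varphi_{21}=0$ and $\operatorname{Im}r_{21}=b$. Then both drones eventually have sustained weaves, and $p_2-p_1=a+ib+O(t^{-1/2})$.*

*(b) There is a constant $K$ with the following property. If $t_0$ is large and the error of the pair at time $t_0$ is at most $1/t_0$, then both drones weave on $[t_0,\infty)$ with constant $K$. Moreover, $|q_1(t_0)|,|q_2(t_0)|\le K/t_0$, and $|p_2-p_1-a-ib|\le Kt_0^{-1/2}$ for $t\ge t_0$.*

*Proof.* We have $\dot\delta=\chi u-(1-\chi)\sin2\delta$. For $1\le|\delta|<\pi/2$, this makes $|\delta|$ decrease at rate at least $\min(1/2,\sin2|\delta|)$. Hence (5) holds from some time on.

Along (5), $|\xi-a|$ is nonincreasing, and
$$H=2(1-\cos\delta)+\tfrac12\log\cosh(\zeta-b)$$
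satisfies $\dot H=-2\sin\delta\,(\delta^3/12+\delta^5)\le0$. Solutions are bounded, and LaSalle's principle gives $H\to0$. The states with $H=0$ are the equilibria excluded in (a), so in that case $H$ remains positive.

Put $q_0=\delta+i(\zeta-b)/2$. Uniformly in $\xi$,
$$H=|q_0|^2+O(|q_0|^4),\qquad \dot q_0=iq_0+O(|q_0|^3).$$
On an interval of length $2\pi$, $\delta$ is therefore a sinusoid of amplitude $\sqrt H$, up to $O(H^{3/2})$. Since $\cos^4$ has mean $3/8$, $H$ decreases by $\pi H^2/8+O(H^3)$ on that interval. Thus
$$\frac1{H(t+2\pi)}-\frac1{H(t)}=\frac\pi8+O(H(t)). \tag{7}$$
In case (a), it follows that $tH\to16$ and $\int^t\delta^2\sim8\log t$. Also,
$$\dot\xi=-(\xi-a)\,\frac{\delta^2(1+O(\delta^2))}{2\sqrt{1+|r|^2}} .$$
Hence $\xi\to a$. Eventually $|r|\le1$, and the same equation then gives $\xi-a=O(t^{-2})$.

Set $q_1=-(1-m)q_0$ and $q_2=(1+m)q_0$. Their real parts are the two headings. Since $\dot m=O(\delta)$, they satisfy $\dot q_j=iq_j+O(|q_0|^2)$. As $m\to0$, this proves (a).

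In case (b), $H(t_0)=O(t_0^{-2})$ and (5) holds from the start. Either $H\equiv0$, or (7) shows that $1/H$ gains at least $1/4$ per period. In both cases $H\le C/t$, with $C$ independent of $t_0$. This bound and the monotonicity of $|\xi-a|$ prove (b). ∎

### B. Regulating the spacing by passing on the oscillation

Let drone $k$ follow drone $j$, and now write $a+ib=d_k-d_j$. Its law is
$$\omega_k=-2\sin\varphi_{kj}-cF(r_{kj}),\qquad F(r)=\frac{\operatorname{Im}r-b}{\sqrt{1+|r-ib|^2}} . \tag{8}$$
The desired along-track offset $a$ enters only through the gain $c$. To choose it, define
$$\beta(\xi)=\frac c{\sqrt{1+\xi^2}},\qquad T(\xi)=\frac{\beta+i(2+\beta\xi)}{\beta-1+2i},\qquad G(\xi)=|T(\xi)|^2-1 .$$
We will see that $T(\xi)$ is the factor by which the follower multiplies the oscillation of drone $j$ when their along-track offset is $\xi$. The functions $T$ and $T'$ are bounded, so $G$ is Lipschitz.

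**Lemma 2.** *There is a unique $c\in(0.4,0.7)$ with $G(a)=0$. For this gain, $G(\xi)$ has the sign of $\xi-a$ for every $\xi\in\mathbb R$, and $G'(a)>1/4$.*

*Proof.* We have
$$G=\frac{S-1}{(\beta-1)^2+4},\qquad S=2\beta+4\beta\xi+\beta^2\xi^2 .$$
For $|a|\le1/10$, the number $S(a)$ increases with $c$. It is below $1$ at $c=0.4$ and above $1$ at $c=0.7$. Moreover,
$$S'(\xi)=2c(1+\xi^2)^{-3/2}\,[2-(1-\beta)\xi],$$
which is positive for $\xi\le1$. For $\xi\ge1$ we have $S\ge4c/\sqrt2>1$. This proves the sign property. Finally, $S'(a)>1.4$, and the denominator of $G$ is less than $5$. ∎

Fix this $c$, and suppose that drone $j$ weaves with function $q_j$. Write
$$\eta=\operatorname{Re}q_j,\qquad \theta=\theta_k,\qquad p_k-p_j=\xi+i\zeta,$$
$$y=\zeta-b+\operatorname{Im}q_j,\qquad q=\theta+iy,\qquad R=\sqrt{1+\xi^2+y^2}.$$

We need estimates that hold at all distances. Since $|D^hF(r)|\le C(1+|r|)^{-h}$ for $h=1,2$, the function
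$$\Phi(\xi,Y,\eta)=F\big(e^{-i\eta}(\xi+i(b+Y))\big)$$
has first and second derivatives in $(Y,\eta)$ that are bounded uniformly in all variables. Consequently
$$\Phi(\xi,Y,\eta)=\frac{Y-\xi\eta}{\sqrt{1+\xi^2}}+O(Y^2+\eta^2). \tag{9}$$
The law (8) evaluates $\Phi$ at $Y=y-\operatorname{Im}q_j$. Using (3) and $\Phi(\xi,y,0)=y/R$, we obtain
$$\begin{aligned}
\dot\xi&=\cos\theta-\cos\eta,\qquad \dot y=\sin\theta+O(t^{-1}),\\
\dot\theta&=-2\sin\theta-cy/R+O(t^{-1/2}).
\end{aligned}\tag{10}$$

**Lemma 3.** *Let drone $j$ weave on $[t_0,\infty)$ with constant $K$, and let $|q(t_0)|,|q_j(t_0)|\le K/t_0$. Suppose that on $[t_0,t_1)$ we have $|\theta|\le\pi/4$ and $R\le L(t)\le t/30$, where $L$ is smooth and nondecreasing. Put $\tilde\xi=\xi+\frac18\operatorname{Im}(q^2-q_j^2)$. Then on this interval*
$$|q|\le CLt^{-1/2},\qquad |q-T(\xi)q_j|+|\dot q-iq|\le CL^3t^{-1}, \tag{11}$$
$$\frac d{dt}|\tilde\xi-a|\le-\tfrac14|q_j|^2\,|G(\tilde\xi)|+CL^4t^{-3/2}, \tag{12}$$
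*where $C$ depends only on $K$.*

*Proof.* We begin with an auxiliary linear system,
$$\dot X=-2\kappa X-BY+f_1,\qquad \dot Y=\kappa X+f_2, \tag{13}$$
whose time-varying coefficients satisfy $0.9\le\kappa\le1$ and $0.4/L\le B\le0.7$. The form $U=Y^2+XY+X^2/2$ is positive definite and at most $\frac32(X^2+Y^2)$. When $f=0$,
$$\dot U=-\kappa X^2-BY^2-BXY\le-\tfrac B2(X^2+Y^2).$$
In general, therefore,
$$\frac d{dt}\sqrt U\le-\frac{\sqrt U}{15L}+C|f|.$$
Suppose that $|f|=O(L^ht^{-p})$ with $h\ge0$ and $0<p\le1$. Since $L$ is nondecreasing and $L\le t/30$, every sufficiently large multiple of $L^{h+1}t^{-p}$ is a supersolution. Hence $(X,Y)=O(L^{h+1}t^{-p})$, provided that this holds at $t_0$.

By (10), the pair $(\theta,y)$ satisfies (13) with $\kappa=\sin\theta/\theta$, $B=c/R$ and $f=O(t^{-1/2})$. This proves the first bound in (11). It follows that $\dot\xi=O(L^2/t)$, and (9) gives
$$\dot\theta=-2\theta-\beta y+(2+\beta\xi)\eta+\beta\operatorname{Im}q_j+O(L^2/t),\qquad \dot y=\theta+O(L^2/t). \tag{14}$$

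Let $q^*=T(\xi)q_j=\theta^*+iy^*$. Then $\dot q^*=iq^*+O(L^2/t)$. Taking imaginary parts in $(\beta-1+2i)q^*=(\beta+i(2+\beta\xi))q_j$ gives
$$-y^*=-2\theta^*-\beta y^*+(2+\beta\xi)\eta+\beta\operatorname{Im}q_j .$$
Thus $(\theta^*,y^*)$ also satisfies (14). The difference $q-q^*$ satisfies (13) with $\kappa=1$, $B=\beta(\xi)$ and $f=O(L^2/t)$. It is $O(1/t_0)$ initially, so both it and its derivative are $O(L^3/t)$. This completes (11).

By (11), $\frac d{dt}q^2=2iq^2+O(L^4t^{-3/2})$. Therefore
$$\theta^2=\tfrac12|q|^2+\tfrac12\operatorname{Re}q^2=\tfrac12|q|^2+\tfrac14\frac d{dt}\operatorname{Im}q^2+O(L^4t^{-3/2}).$$
The same identity holds for $\eta$ and $q_j$. Substituting both into $\dot\xi=\frac12(\eta^2-\theta^2)+O(L^4t^{-2})$ yields
$$\frac{d\tilde\xi}{dt}=\tfrac14(|q_j|^2-|q|^2)+O(L^4t^{-3/2})=-\tfrac14|q_j|^2G(\tilde\xi)+O(L^4t^{-3/2}).$$
The second equality uses (11), the bound $\tilde\xi-\xi=O(L^2/t)$ and the Lipschitz continuity of $G$. The sign property in Lemma 2 now gives (12). ∎

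### C. Almost global formation flight

Under Assumption 1, assign to each drone $k\ge3$ a *parent*: the next node on a shortest directed path from $k$ to $\{1,2\}$. Number the drones so that these parents precede their followers.

**Theorem 1.** *Consider the drones (1), any pattern, and a graph satisfying Assumption 1. In the units of Remark 1, let drones 1 and 2 use (6), and let every other drone follow its parent with (8). This law solves Problem 1 almost globally. More precisely:*

*(a) For almost every initial condition, all headings converge to a common constant and $E(t)=O(t^{-1/2})$. The implied constant depends on the initial condition.*

*(b) If $E(0)$ is sufficiently small, then $E(t)\le C\sqrt{E(0)}$ for all $t\ge0$.*

*Proof.* For (a), we prove by induction that almost every initial condition gives each drone a sustained weave and a position error $O(t^{-1/2})$ relative to the drone it watches. Lemma 1 starts the induction. By Fubini's theorem, it suffices to fix initial conditions of drones $1,\dots,k-1$ with this property, and to treat almost every initial pose of drone $k$. Let $j$ be its parent.

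*Step 1: the heading is captured.* Choose $t_0$ such that $|\eta|\le0.2$ for $t\ge t_0$. When $\pi/4\le|\theta|\le3\pi/4$, the first term of (8) reduces $|\theta|$ at a rate above $1$, while the second has modulus below $0.7$. So either $|\theta|\le\pi/4$ from some time on, or $\theta$ stays within $\pi/4$ of $\pi$ for all $t\ge t_0$.

In the second case, the divergence of the follower's vector field in the variables $(p_k,\theta_k)$ is $-2\cos(\theta-\eta)>1$. Take the states at time $t_0$ that have this behavior and lie in a given bounded set. The flow multiplies their volume by at least $e^{t-t_0}$. Since the speed is one, their image has volume $O(t^2)$. They therefore form a null set. Their preimage at time zero is also null, and we discard it.

*Step 2: the distance grows at most logarithmically.* Let $V=1-\cos\theta+cR$. When we differentiate along (10), the terms $\pm c(y/R)\sin\theta$ cancel. Since $1-\cos\theta\le\sin^2\theta$ for $|\theta|\le\pi/4$,
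$$\dot V\le-2\sin^2\theta+c(1-\cos\theta)+Ct^{-1/2}|\sin\theta|+C/t\le C/t .$$
Hence $R\le M\log t$ for some $M$ and all large $t$.

*Step 3: the spacing converges.* After increasing $t_0$ and then $K$, we can apply Lemma 3 with $L=M\log t$. The last term of (12) is integrable, so $\tilde\xi$ is bounded. By (11), $q\to0$. Thus $R$ is bounded, and we can apply Lemma 3 again with constant $L$. In particular, drone $k$ weaves.

By (12), $|\tilde\xi-a|+Ct^{-1/2}$ is nonincreasing for a suitable $C$. Its limit is zero, because $\int|q_j|^2\,dt=\infty$ and $G$ vanishes only at $a$. Since $t|q_j|^2\to16$ and $G'(a)>1/4$, we eventually have
$$\frac d{dt}|\tilde\xi-a|\le-\frac{|\tilde\xi-a|}t+Ct^{-3/2}.$$
Therefore $\xi-a=O(t^{-1/2})$. Also, $\zeta-b=\operatorname{Im}(q-q_j)=O(t^{-1/2})$. Finally, (11) and $|T(a)|=1$ give $t|q|^2\to16$. This closes the induction and proves (a).

For (b), note that $\sigma^*$ is an equilibrium. Let the initial error be $\varepsilon>0$. Since the system is autonomous, we may label the initial time $t_0=1/\varepsilon$. We claim that every drone weaves on $[t_0,\infty)$, has $|q(t_0)|\le C/t_0$, and keeps its position error below $Ct_0^{-1/2}$, with all constants independent of $\varepsilon$.

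Lemma 1(b) gives this for the pair. If it holds for a parent, the definition of $q$ gives $|q(t_0)|\le C/t_0$ for the follower. Apply Lemma 3 with $L=2$ on the maximal interval where $R<2$ and $|\theta|<\pi/4$. Integrating (12) and using (11), we get $|q|+|\xi-a|\le Ct_0^{-1/2}$ there. For small $\varepsilon$ the interval is therefore infinite, and (11) shows that the follower weaves. The claim follows by induction, and it implies (b). ∎

If the team must follow given parallel lines, as in [1], one navigating drone is enough.

**Corollary 1.** *Suppose that drone 1 is globally reachable and measures its heading and lateral offset relative to a given directed line. There is a smooth memoryless law with $|\omega_k|\le\bar\omega$, in which the other drones use only relative poses, such that for almost every initial condition drone 1 converges to the line and $E(t)=O(t^{-1/2})$.*

*Proof.* Take the line as the real axis, let $y_1=\operatorname{Im}p_1$, and for $\theta_1\in(-\pi,\pi]$ set
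$$\omega_1=-\chi(\theta_1)\big[\tfrac12\tanh2y_1+\tfrac1{12}\theta_1^3+\theta_1^5\big]-(1-\chi(\theta_1))\sin\theta_1 .$$
Unless $\theta_1(0)=\pi$, the variables $\delta=\theta_1$ and $\zeta-b=2y_1$ eventually obey (5) with $m\equiv0$. By the proof of Lemma 1, $q_1=\theta_1+iy_1$ is a sustained weave for almost every initial condition. Let the other drones use (8) along shortest paths to drone 1, and apply Steps 1–3. ∎

### D. The sensing graphs that allow formation flight

If there is no mutual pair, a longer cycle must generate the oscillation. The difficulty is that spacing errors change the gains around the cycle and could damp the oscillation too soon. We avoid this by making each amplification factor exponential in the along-track offset. These offsets sum to zero around a cycle, so the product of the factors does not depend on them.

**Theorem 2.** *For any pattern and any $\bar\omega>0$, Problem 1 is solvable if and only if $\mathcal G$ has a globally reachable node and every drone sees at least one other drone.*

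*Proof. Necessity.* A drone $j$ that sees nobody has a constant turn rate, which must be zero. By (2), $\operatorname{Re}r_{kj}$ is then nonincreasing. A drone that starts behind its place never reaches it, and such initial shapes have positive measure in every neighborhood of $\sigma^*$.

If there is no globally reachable node, take two disjoint sets of drones with no outgoing edges. Translating the initial positions of the first set translates its whole flight and leaves the flight of the second unchanged. At most one translation can give $E\to0$. By Fubini's theorem, the convergent initial conditions form a null set.

*Sufficiency.* Let drone 1 be globally reachable. It sees another drone, so it lies on a directed cycle of some length $n\ge2$. Theorem 1 covers $n=2$, so assume $n\ge3$. Let $k^-$ be the drone that $k$ sees along this cycle, or along a shortest path to the cycle. Write
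$$r_{kk^-}=x_k+iy_k,\qquad \varphi_k=\varphi_{kk^-},\qquad d_k-d_{k^-}=a_k+ib_k .$$
By Remark 1, it suffices to treat sufficiently small patterns. We translate so that $d_1=0$ and perturb from the degenerate case $d=0$.

*Step 1: the law.* Take small real parameters $\tau=(\tau_2,\dots,\tau_N)$, and choose $\tau_1$ so that the $\tau_k$ sum to zero over the cycle. Define real functions $\alpha_k(x)$ and $\beta_k(x)$ by
$$\beta_k+i(\alpha_k+\beta_kx)=T_k(x)\,(\beta_k-1+i\alpha_k),\qquad T_k(x)=e^{x-\tau_k-2\pi i/n}. \tag{15}$$
This is a real linear system for $(\alpha_k,\beta_k)$. At $x=\tau_k=0$ it is nonsingular, with solution $\beta_k=\frac12$ and $\alpha_k=\alpha:=\frac12\cot(\pi/n)>0$. It therefore has a smooth solution nearby. With a constant $\gamma>0$ to be chosen, set
$$\omega_k=-\alpha_k(x_k)\varphi_k-\beta_k(x_k)(y_k-b_k)-\gamma\varphi_k^3 \tag{16}$$
near the zero relative pose, and extend it by a fixed smooth cutoff.

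The edges $k\to k^-$ with $k\ge2$ form a spanning tree. We may thus use the shape coordinates
$$s=(x_k-a_k)_{k\ge2},\qquad w=(y_k-b_k,\varphi_k)_{k\ge2}.$$
All nearby points with $w=0$ are equilibria.

*Step 2: the spectrum.* Linearize the flight at one of these equilibria. The along-track displacements are constant. The lateral displacements $Y_k$ and the headings satisfy
$$\dot Y_k=\theta_k,\qquad \dot\theta_k=-\alpha_k(\theta_k-\theta_{k^-})-\beta_k(Y_k-Y_{k^-}-x_k\theta_{k^-}). \tag{17}$$
Passing to shapes removes three zero eigenvalues, which correspond to rigid motions.

By (15), there is a solution $\theta_k=\operatorname{Re}(\Theta_ke^{it})$ of (17) whenever $\Theta_k=T_k(x_k)\Theta_{k^-}$ for all $k$. These equations are consistent, because the product of the $T_k(x_k)$ over the cycle is $1$. Hence $\pm i$ are eigenvalues at *every* nearby equilibrium with $w=0$. We normalize $\Theta_1=1$.

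At $s=\tau=d=0$, each drone outside the cycle contributes the stable factor $\lambda^2+\alpha\lambda+\frac12$ to the characteristic polynomial of (17). The Fourier modes of the cycle contribute
$$\lambda^2+\mu_h(\alpha\lambda+\tfrac12),\qquad \mu_h=1-e^{2\pi ih/n},\quad 0\le h<n. \tag{18}$$
For $h\ne0$ we have $1/\mu_h=\frac12+\frac i2\cot(\pi h/n)$. Regard $\alpha>0$ as a variable for a moment. A root can lie on the imaginary axis only if it is $\pm i$ and $\alpha=\frac12|\cot(\pi h/n)|$. For large $\alpha$ the roots are asymptotic to $-\mu_h\alpha$ and $-1/(2\alpha)$, so both are stable.

At our value of $\alpha$, the modes $2\le h\le n-2$ are therefore stable. For $h=1$ and $h=n-1$, one root is $i$ or $-i$, respectively, and the other has real part $-\alpha\operatorname{Re}\mu_h<0$. By continuity, for all small $s,\tau,d$ the shape dynamics has $N-1$ zero eigenvalues, the simple pair $\pm i$, and $2N-4$ stable eigenvalues.

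*Step 3: the reduced equations.* The shape dynamics has the form
$$\dot s=B(s)w+O(|w|^2),\qquad \dot w=A(s)w+O(|w|^2),$$
where $A(s)$ is invertible. Replacing $s$ by $s-B(s)A(s)^{-1}w$ removes the linear term of $\dot s$. Let $z\in\mathbb C$ be the amplitude of the oscillatory mode. The center manifold has coordinates $(s,z)$, and at each equilibrium it is tangent to the center subspace.

Because the frequency is $1$, polynomial changes of variables in $z,\bar z$, with coefficients depending on $s$, remove the nonresonant monomials. We obtain the Hopf normal form
$$\dot s=g(s)|z|^2+O(|z|^3),\qquad \dot z=iz+\Lambda(s)|z|^2z+O(|z|^4). \tag{19}$$
Here $g$ is the mean of the quadratic part of $\dot s$ over the linear oscillation with $|z|=1$. It depends smoothly on $(s,\tau,d)$ and does not depend on $\gamma$. The coefficient $\Lambda(0)$ is determined by derivatives of order at most three and is continuous in the parameters.

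For $d=0$, equation (2) shows that $B=0$ and that the quadratic part of $\dot x_k$ is $-\varphi_k^2/2+\dot\theta_{k^-}y_k$. To first order, $\dot y_k=\varphi_k-x_k\dot\theta_{k^-}$. Integrating by parts over a period, and denoting the mean by brackets, we find
$$g_k=\big\langle-\tfrac12\varphi_k^2-\theta_{k^-}\varphi_k\big\rangle=\tfrac12\big\langle\theta_{k^-}^2-\theta_k^2\big\rangle=\tfrac14|\Theta_{k^-}|^2\big(1-e^{2(s_k-\tau_k)}\big).$$
At $s=\tau=d=0$ this gives $g=0$, $\partial_sg=-\frac12I$ and $\partial_\tau g=\frac12I$. By the implicit function theorem, every small $d$ admits a small $\tau$ with $g(0)=0$. For that choice, $s\cdot g(s)\le-|s|^2/4$ near zero.

It remains to choose $\gamma$. At $s=\tau=d=0$, all the $\varphi_k$ have amplitude $|\mu_1||z|$. The resonant part of $\gamma\varphi_k^3$ is $\frac34\gamma|\mu_1|^2|z|^2\varphi_k$, which acts as a common increase of $\alpha$. Its contribution to $\Lambda(0)$ is therefore
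$$\tfrac34\gamma|\mu_1|^2\,\frac{\partial\lambda}{\partial\alpha},\qquad \frac{\partial\lambda}{\partial\alpha}=-\frac1{1+i\alpha},$$
where the derivative is computed from (18) at $h=1$, $\lambda=i$. The other contributions do not depend on $\gamma$. Fix $\gamma$ so large that $\operatorname{Re}\Lambda(0)<0$. This inequality persists for small $d$.

*Step 4: convergence.* With $\rho=|z|$, equation (19) gives, near the origin and for some $c_0>0$,
$$-C\rho^3\le\dot\rho\le-c_0\rho^3,\qquad \frac d{dt}|s|\le-\tfrac14\rho^2|s|+C\rho^3 .$$
Thus $|s|+(C/c_0)\rho$ is nonincreasing, and $\sigma^*$ is stable by (F2). If $\rho(0)>0$, then $\rho$ is of exact order $t^{-1/2}$. Hence $\int\rho^2=\infty$ and $\int\rho^3<\infty$, which forces $s\to0$.

By (F2), a nearby solution can therefore fail to converge to $\sigma^*$ only by converging exponentially to an equilibrium with $z=0$. By (F3), it then enters a $C^1$ family of strong stable manifolds of total dimension $(N-1)+(2N-4)=3N-5$. This family is null, and so are its preimages under the flow at integer times. ∎

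## IV. Limits of memoryless steering

Theorem 1 has an exceptional set and an algebraic rate. We now show that such features remain even if every drone sees the whole team. A pattern is a *single file* if all the $\operatorname{Im}d_k$ are equal.

**Theorem 3.** *Let $N\ge3$, and consider any graph and any steering law for which $\sigma^*$ is an equilibrium.*

*(a) If the pattern is not a single file, then $\sigma^*$ is not asymptotically stable. In particular, "almost" cannot be removed from Problem 1.*

*(b) For every pattern, the initial shapes for which $E(t)=O(t^{-(3N-2)})$ form a null set.*

*Proof.* Write $r_{k1}=x_k+iy_k$ and $b=(\operatorname{Im}(d_k-d_1))_{k\ge2}$. Since $N-1\ge2$, there is a unit vector $\nu\in\mathbb R^{N-1}$ orthogonal to $b$. Recall that $\omega_1(\sigma^*)=0$.

(a) Suppose that at a shape near $\sigma^*$ we have $\dot y=0$ and $\dot x=\varepsilon\nu$, with $\varepsilon\ne0$. By (2), $\sin\varphi_{k1}=\omega_1x_k$, so $1-\cos\varphi_{k1}=O(\omega_1^2)$. Hence
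$$\varepsilon\nu=\omega_1\,(b+O(E)).$$
In particular, $\omega_1\ne0$. Taking the scalar product with $b\neq0$ gives $0=|b|^2+O(E)$, which is impossible for small $E$. The vector field thus omits values arbitrarily close to zero, and (F1) proves the claim.

(b) Let $A$ be the linearization at $\sigma^*$, and let $D=3N-3$. By (2), $\nu\cdot\dot x=O(E^2)$, so $A$ has a zero eigenvalue. The spectral projection $\Pi$ for the eigenvalues with nonnegative real part is therefore nonzero. For $t\ge0$, we have $\|e^{-At}\Pi\|\le C(1+t)^{D-1}$, while $e^{At}(I-\Pi)$ decays exponentially.

Fix $K$ and a large $t_0$. In coordinates centered at $\sigma^*$, take two solutions bounded by $Kt^{-D-1}$ on $[t_0,\infty)$ whose $(I-\Pi)$-components agree at $t_0$. Their difference satisfies $\dot w=Aw+f$ with $|f|\le CKt^{-D-1}|w|$. Variation of constants gives
$$w(t)=\int_{t_0}^te^{A(t-s)}(I-\Pi)f(s)\,ds-\int_t^\infty e^{A(t-s)}\Pi f(s)\,ds,$$
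where the boundary term at infinity vanishes by the assumed decay. Hence $\sup|w|\le(CK/t_0)\sup|w|$, and $w=0$ once $t_0>CK$.

The values of these solutions at time $t_0$ thus form a closed set that meets each translate of $\operatorname{ran}\Pi$ at most once. By Fubini's theorem this set is null, and so is its preimage at time zero. A countable union over integers $K$ and sufficiently large integers $t_0$ completes the proof. ∎

## V. Conclusions

Planar drones with equal constant speeds and bounded turn rates can reach any prescribed pattern in straight flight by reacting to the relative pose of one neighbor each. Convergence is almost global when a globally reachable drone belongs to a mutual pair, and in particular on every connected undirected graph. The local problem is solvable exactly when the graph has a globally reachable node and every drone sees another.

We have not proved almost global convergence when the oscillation must be carried by a directed cycle of length three or more. Nor do we know the optimal exponent of convergence. The results are theoretical: they assume exact gains and measurements, and do not exclude collisions far from the formation. Since a sustained weave loses only a distance of order $\log t$, a large initial lag takes very long to recover. Keeping a small permanent oscillation is a natural way to seek faster convergence and tolerance to the speed variations observed in [1].
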